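# Avalanches in structured variable selection under orthogonal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured nonnegative garrote enforces strong heredity by bounding the shrinkage factor of an interaction by those of its parents. We ask in what order the inactive effects enter its solution path, for orthogonal designs with Gaussian errors and a growing number $q$ of factors. They enter in avalanches located at expectiles of the $\chi^2_1$ distribution. If the interactions have bounded order and the signal involves $q^{o(1)}$ factors, then for each order below the highest, almost all effects of that order enter at a single value of the tuning parameter. For a fixed hereditary true model with $s$ strong effects, the garrote's budget has the critical value $s+2$. A fixed budget between $s$ and $s+2$ admits of order $\log q$ inactive effects, while a larger one admits almost every main effect and about $q\log q$ interactions. If all interactions are entertained and the response is pure noise, we give an exact formula for the entry points of almost all effects of order between $\epsilon q$ and $(1-\epsilon)q$. The same analysis shows that the cone of monotone functions on $\{0,1\}^q$ has statistical dimension $(2/\pi+o(1))2^q/q$.

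## 1. Introduction

Regression models with interactions are usually required to obey a heredity principle [Hamada and Wu (1992), Chipman (1996)]. Under strong heredity, an interaction may be selected only together with all of its parents. Because the principle removes many candidate models, it is natural to expect it to guard against false selections as well.

To fix notation, suppose there are $q$ factors. Identify an effect with the nonempty set $u\subset\{1,\ldots,q\}$ of factors it involves, and call $|u|$ its order. The model with effects of order at most $d$ is
$$
Y=\sum_{1\le |u|\le d}\beta_uX_u+\xi,\qquad \xi\sim N(0,\sigma^2I). \tag{1.1}
$$
Yuan, Joseph and Zou (2009) built strong heredity into the nonnegative garrote of Breiman (1995). They estimate $\beta_u$ by $\hat\theta_u\hat\beta^{\rm LS}_u$, where $\hat\theta$ minimizes
$$
\Big\|Y-\sum_u\theta_u\hat\beta^{\rm LS}_uX_u\Big\|^2\quad\text{subject to}\quad \theta_u\ge0,\qquad \sum_u\theta_u\le M,\qquad \theta_u\le\theta_v\ \text{ for } v\subset u. \tag{1.2}
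$$
We call $M$ the budget. The constraint $\theta_u\le\theta_v$ works in two directions: a weak parent holds back its children, and strong children pull in their parents. A main effect has $q-1$ children, and some of them look strong by chance. This leads to our question. In what order do the inactive effects enter the solution path of (1.2)?

Existing theory for structured selection concerns other matters. Yuan, Joseph and Zou (2009) studied consistency with $q$ fixed, and Yu and Joseph (2024) adapted their method to small experiments. Other penalties and their properties were developed by Choi, Li and Zhu (2010), Bien, Taylor and Tibshirani (2013) and She, Wang and Jiang (2018), and minimax rates were found by Ye and Yang (2019). Closer to our question, Yuan and Lin (2007) described the path of the garrote without heredity constraints, and Su, Bogdan and Candès (2017) studied false selections along the lasso path. Bien, Simon and Tibshirani (2015) used the entry points of a different hierarchical convex program as test statistics. We know of no description of how the entry points of (1.2) are distributed.

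In this paper we give one for orthogonal designs. There the ordinary garrote admits effects one at a time. We show that (1.2) admits them in very large groups, which we call avalanches. The $k$th avalanche brings in nearly all the remaining effects of order $k$, and its location is an expectile of the $\chi^2_1$ distribution. We prove this in two regimes: bounded $d$ with a sparse signal, and $d=q$ with pure noise and $k$ proportional to $q$.

The second regime also gives a result on isotonic regression. Han, Wang, Chatterjee and Samworth (2019) found the statistical dimension of the monotone cone on a lattice of fixed dimension, up to logarithmic factors. Their upper bound is trivial on the hypercube. We obtain the order and the leading constant in that case.

Two lines of work in probability are related. For $d=2$, our problem is a weighted version of the densest subgraph problem in random graphs [Hajek (1990), Anantharam and Salez (2016)]. For $d=q$, it resembles random versions of Sperner's theorem [Balogh, Mycroft and Treglown (2014), Balogh and Krueger (2022)], which are proved by container methods. We use instead the Lipschitz property of isotonic regression and a Poincaré inequality. Lyons and Nazarov (2011) used, in another setting, the idea that a set chosen symmetrically from independent noise expands better than a general set.

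Section 2 reduces the path to an isotonic regression and introduces the critical values. Sections 3 and 4 treat the two regimes, and Section 5 treats the monotone cone. Section 6 discusses the scope of the results. All proofs are in the appendices.

## 2. The solution path

We assume throughout that the columns $X_u$ are nonzero and mutually orthogonal. This holds for a two-level full factorial design, and for a regular fraction of resolution at least $2d+1$. Write $\mathcal L_k$ for the set of effects of order $k$, $N_k=\binom qk$ for its size, and $p$ for the total number of effects. The parents of $u$ are the effects obtained by deleting one factor from it, and $u$ is a child of each. A set of effects is *hereditary* if it contains the parents of all its members.

### 2.1. Entry points

The statistics
$$
w_u=\frac{(X_u'Y)^2}{\sigma^2\|X_u\|^2}
$$
are independent, and $w_u\sim\chi^2_1$ when $\beta_u=0$. The Lagrange form of (1.2) minimizes
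$$
\frac12\sum_uw_u(1-\theta_u)^2+\lambda\sum_u\theta_u \tag{2.1}
$$
over the nonnegative vectors in the cone $\mathcal M=\{\theta:\theta_u\le\theta_v\text{ for }v\subset u\}$. Let $f$ be the Euclidean projection of $w$ onto $\mathcal M$, and put $S_t=\{u:f_u>t\}$. The following facts are standard in isotonic regression [Barlow and Brunk (1972)]. See Beran and Dümbgen (1998) for monotone shrinkage along a chain.

**Lemma 1.** *Let $w$ be any real vector.*

(a) *$S_t$ is the smallest maximizer of $\sum_{u\in S}(w_u-t)$ over hereditary sets $S$.*

(b) *$f_u$ is the point nearest to $w_u$ in the interval from the largest value of $f$ on the children of $u$ to the smallest value of $f$ on its parents.*

(c) *If all $w_u>0$ and $\lambda>0$, the minimizer of (2.1) is $\hat\theta_u=(1-\lambda/f_u)_+$.*

Thus the effect $u$ enters the path when $\lambda$ falls below $f_u$, and we call $f_u$ its *entry point*. A budget $0<M<p$ corresponds to the unique $\lambda$ with $M(\lambda)=M$, where
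$$
M(\lambda)=\sum_u(1-\lambda/f_u)_+. \tag{2.2}
$$
By (a), $S_\lambda$ also minimizes $\mathrm{RSS}(S)+\lambda\sigma^2|S|$ over hereditary models. Our results on $S_\lambda$ therefore apply to penalized best subset selection too, with $\lambda=2$ giving Mallows' $C_p$.

### 2.2. Critical values

For a null statistic $w$, let
$$
A(t)=E(w-t)_+,\qquad B(t)=E(t-w)_+,\qquad R(t)=\frac{A(t)}{A(t)+B(t)}.
$$
Consider the model that contains every effect of order below $k$ and those effects of order $k$ with $w_u>t$. Under pure noise, replacing $k$ by $k+1$ changes the expected value of the criterion in Lemma 1(a) by
$$
\Delta_k(t)=N_{k+1}A(t)-N_kB(t).
$$
This vanishes at the value $\lambda_k$ defined by
$$
(q-k)A(\lambda_k)=(k+1)B(\lambda_k),\qquad\text{that is,}\qquad R(\lambda_k)=\frac{k+1}{q+1}. \tag{2.3}
$$
So $\lambda_k$ is the expectile of $w$ at level $(q-k)/(q+1)$ [Newey and Powell (1987)]. The calculation is only a heuristic, since it compares two hereditary models out of a great many. The theorems below show that the path does jump from nearly the one to nearly the other.

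## 3. Interactions of bounded order

Let $d\ge2$ be fixed and $q\to\infty$. We allow arbitrary coefficients on the effects formed from a small set $J$ of factors. An effect is called *spurious* if it involves a factor outside $J$.

**Theorem 1.** *Assume that $\beta_u=0$ unless $u\subset J$, where $\log(1+|J|)=o(\log q)$. For $1\le k<d$, let $\hat\lambda_k$ be the lower median of the entry points of the effects of order $k$. Then:*

(a) *$\hat\lambda_k=\lambda_k+o_p(1)$, and*
$$
\lambda_k=2\log q-3\log\log q-\log\pi-2\log(k+1)+o(1).
$$

(b) *All but $o_p(N_k)$ of the effects of order $k$ have entry point exactly equal to $\hat\lambda_k$.*

(c) *With probability tending to one, no spurious effect of order greater than $k$ has entry point above $\hat\lambda_k$.*

Take $k=1$. With probability tending to one, no model on the path contains between 1% and 99% of the main effects. Also, no model on the path contains a spurious interaction unless it contains almost every main effect.

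The first avalanche has a simple location in terms of the budget.

**Theorem 2.** *Assume that $\mathcal A=\{u:\beta_u\ne0\}$ is a fixed hereditary set, possibly empty, and that $\beta_u^2\|X_u\|^2/(\sigma^2\log q)\to\infty$ for each $u\in\mathcal A$. Let $M=|\mathcal A|+m$ with $m>0$ fixed. With probability tending to one, the model selected by (1.2) contains $\mathcal A$, and its other members are as follows.*

(a) *If $m<2$, they are $(m+o_p(1))\log q$ main effects.*

(b) *If $m>2$, they are $(1-o_p(1))q$ main effects and $(1+o_p(1))q\log q$ two-factor interactions.*

*Without the heredity constraints, the garrote selects $(m+o_p(1))\log p$ inactive effects for every fixed $m>0$.*

Here $\log p\sim d\log q$. For $m<2$, imposing heredity therefore divides the number of false selections by $d$. For $m>2$, it multiplies that number by a factor of order $q$, although the true model is hereditary.

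## 4. Interactions of all orders

Now let $d=q$ and suppose the response is pure noise. For $k$ proportional to $q$, consecutive critical values are only of order $1/q$ apart, and a different argument is needed to separate them.

The argument uses little about the $\chi^2_1$ distribution. We assume:

(A) The $w_u$ are independent with a fixed common density, and there is a constant $C_P$ with $\operatorname{Var}g(w_u)\le C_PE\,g'(w_u)^2$ for every Lipschitz function $g$.

This Poincaré inequality holds for the normal and exponential distributions [Ledoux (2001)]. It also holds for $\chi^2_1$, whose hazard rate is at least $1/2$ and which is therefore a 2-Lipschitz image of the standard exponential. We define $\lambda_k$ by (2.3) for the distribution at hand. The empty set may be included among the indices $u$ or left out.

**Theorem 3.** *Assume* (A) *and fix $0<\epsilon<1/2$. There are random variables $\hat\lambda_k$ such that, for every $C>0$, uniformly over $\epsilon q\le k\le(1-\epsilon)q$ and $u\in\mathcal L_k$, the following hold with probability $1-O(q^{-C})$:*
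$$
|\hat\lambda_k-\lambda_k|\le q^{-C},\qquad |\hat\lambda_{k-1}-\lambda_{k-1}|\le q^{-C},
$$
$$
f_u=\min\{\max(w_u,\hat\lambda_k),\hat\lambda_{k-1}\}. \tag{4.1}
$$

Equation (4.1) is an exact equality. Apart from a negligible fraction, the effects of order $k$ fall into three classes:

- Those with $w_u\ge\hat\lambda_{k-1}$ wait for their parents and enter together at $\hat\lambda_{k-1}$.
- Those with $\hat\lambda_k<w_u<\hat\lambda_{k-1}$ enter one at a time. For the garrote they form a fraction of order $1/q$.
- The rest are pulled in by their children and enter together at $\hat\lambda_k$.

The tuning parameter thus acts mainly as a bound on the order of the interactions.

**Theorem 4.** *Let $d=q$ and $\beta=0$ in (1.1). Fix $\lambda>0$ and $\epsilon>0$, and recall that*
$$
R(\lambda)=\frac{E(\chi^2_1-\lambda)_+}{E|\chi^2_1-\lambda|}.
$$
*With probability tending to one, $S_\lambda$ contains every effect of order at most $(R(\lambda)-\epsilon)q$ and no effect of order at least $(R(\lambda)+\epsilon)q$.*

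For example, $R(1)=1/2$ and $R(2)=0.170\ldots$. Applied to pure noise with $q$ large, $C_p$ under strong heredity selects every interaction involving up to about 17% of the factors, however small its estimate.

## 5. Isotonic regression on the hypercube

Let $\mathcal M_q$ be the cone of monotone functions on $\{0,1\}^q$. Its statistical dimension $\delta(\mathcal M_q)$ is the expected squared norm of the projection of a standard Gaussian vector onto it [Amelunxen et al. (2014)]. Equivalently, $2^{-q}\delta(\mathcal M_q)$ is the mean squared error of isotonic least squares at a constant function, with one observation of unit variance at each vertex.

For a cubic lattice of $n$ points in dimension $q$, Han et al. (2019) prove the bound $Cn^{1-2/q}\log^8n$, which exceeds the trivial bound $n$ when $n=2^q$ is large. Partitioning the cube into $\binom q{\lfloor q/2\rfloor}$ chains gives $O(2^qq^{-1/2}\log q)$, and we know of no better bound. Biau (2026) studies monotone regression on the hypercube under an additional constraint on influence. Theorem 3 gives the exact asymptotics.

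**Theorem 5.** *As $q\to\infty$,*
$$
\delta(\mathcal M_q)=\frac2\pi\,\frac{2^q}{q}\,\{1+O(q^{-1/2})\}.
$$

## 6. Discussions

Strong heredity lets many chance interactions share the cost of their parents. Once their combined gain exceeds that cost, a whole order of effects enters at once. This is a statement about selection, and it need not harm prediction. In Theorem 2(b), for instance, the effects in the avalanche share a shrinkage factor of size $O_p(1/q)$. For the same reason, a tuning rule based on prediction may have little power to avoid it. Under the conditions of Theorem 1, the choice $\lambda=2\log q$ avoids it with probability tending to one.

Our results are asymptotic and require orthogonality. They do not cover orders $k$ that grow with $q$ but are $o(q)$, or orders within $o(q)$ of $q$. They also do not cover the weak heredity constraints of Yuan, Joseph and Zou (2009), for which the reduction in Lemma 1 is not available.

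## Appendix A: Proofs for Sections 2 and 3

For a vector $a$ and a set $S$, we write $a(S)=\sum_{u\in S}a_u$.

### A.1. Proof of Lemma 1

If $S$ is hereditary, then $f+s1_S\in\mathcal M$ for $s>0$, so $w(S)\le f(S)$. For $S=S_t$, small negative $s$ is also allowed, so equality holds. Hence
$$
\sum_{u\in S}(w_u-t)\le\sum_{u\in S}(f_u-t)\le\sum_u(f_u-t)_+ .
$$
Both inequalities are equalities for $S_t$, and the second is an equality only if $S\supset S_t$. This proves (a). Part (b) is optimality of $f$ in the single coordinate $u$.

For (c), the objective (2.1) equals a constant minus
$$
\int_0^\infty\sum_{u:\theta_u>s}\{(1-s)w_u-\lambda\}\,ds .
$$
The sets $\{\theta>s\}$ are hereditary. The integrand is maximized by $S_{\lambda/(1-s)}$ for $s<1$ and by the empty set for $s\ge1$. These are the level sets of $(1-\lambda/f)_+$. The minimizer is unique by strict convexity. ∎

### A.2. Estimates for bounded order

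Constants in the rest of this appendix depend only on $d$. Let $\bar F$ be the survival function of $\chi^2_1$. As $t\to\infty$,
$$
\bar F(t)\sim\sqrt{2/(\pi t)}\,e^{-t/2},\qquad A(t)\sim2\bar F(t),\qquad B(t)\sim t .
$$
These give the expansion of $\lambda_k$ in Theorem 1(a). They also give, uniformly on $I=[\lambda_{d-1}-1,\lambda_1+1]$,
$$
r_k(t):=\frac{N_{k+1}A(t)}{tN_k}=e^{-(t-\lambda_k)/2}+o(1).
$$

For a given $t$, set $a_u=(w_u-t)_+$ and $b_u=(t-w_u)_+$ if $u$ is spurious, and $a_u=b_u=0$ otherwise. For spurious $u$ and $0<\kappa<1/2$,
$$
Ee^{\kappa a_u}\le1+\frac{\kappa A(t)}{1-2\kappa},\qquad
E[e^{\kappa a_u};a_u>0]\le\frac{\bar F(t)}{1-2\kappa},\qquad
Ee^{-\kappa b_u}\le\frac{e^{-\kappa t}}{\sqrt{1-2\kappa}}. \tag{A.1}
$$
To see the first, write $Ee^{\kappa a_u}-1=\kappa\int_0^\infty e^{\kappa x}\bar F(t+x)\,dx$. The function $e^{x/2}\bar F(t+x)$ is decreasing, so under the density $e^{-x/2}/2$ it is negatively correlated with $e^{\kappa x}$. The second bound follows from the first and $A\le2\bar F$. The third follows from $b_u\ge t-w_u$.

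For $T\subset\mathcal L_k$, let $\alpha(T)=|T|/N_k$, and let $\nabla T$ be the set of effects of order $k+1$ with all parents in $T$. For $V\subset\mathcal L_{k+1}$, let $\partial V$ be the set of all parents of members of $V$. Lovász's form of the Kruskal–Katona theorem [Lovász (1979), Problem 13.31] states that $|V|=\binom x{k+1}$ with real $x\ge k+1$ implies $|\partial V|\ge\binom xk$. Since $(x-i)/(q-i)$ is nonincreasing in $i$, it follows that
$$
|\nabla T|\le N_{k+1}\,\alpha(T)^{1+1/k}. \tag{A.2}
$$

**Lemma 2.** *Let $1\le k<d$, under the assumptions of Theorem 1.*

(i) *Uniformly over $t\in I$ and $T\subset\mathcal L_k$,*
$$
\frac{a(\nabla T)}{tN_k}\le r_k(t)\alpha(T)^{1+1/k}+o_p(1),\qquad
\frac{b(T)}{tN_k}\ge\alpha(T)-o_p(1),\qquad
\frac{a(\mathcal L_{k+1})}{tN_k}\ge r_k(t)-o_p(1).
$$

(ii) *There is $\alpha_0>0$ such that, with probability tending to one, $a(V)\le b(\partial V)$ for all $t\ge\lambda_{d-1}-1$ and all $V\subset\mathcal L_{k+1}$ with $\alpha(\partial V)\le\alpha_0$.*

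(iii) *For fixed $0<\epsilon<1$, with probability tending to one, $a(V)\le b(\partial V)$ for all $t\ge\lambda_k+\epsilon$ and all $V\subset\mathcal L_{k+1}$.*

*Proof.* (i) By monotonicity in $t$, it suffices to consider a grid in $I$ of mesh $1/\log q$. At a grid point, (A.1) gives
$$
P\Big\{a(\nabla T)>\frac{A(t)|\nabla T|}{1-2\kappa}+\frac{N_k}\kappa\Big\}\le e^{-N_k}.
$$
Take $\kappa=(\log q)^{-1/2}$, sum over the $2^{N_k}$ sets $T$ and over the grid, and use (A.2). This proves the first bound. The second holds because $b_v\ge t-w_v$ for spurious $v$, these $w_v$ have sum $O_p(N_k)$, and only $o(N_k)$ effects of order $k$ are not spurious. The third follows from Chebyshev's inequality, since $a(\mathcal L_{k+1})$ has mean $(r_k(t)+o(1))tN_k$ and variance $O(tN_k)$.

(ii) By monotonicity we may take $t=\lambda_{d-1}-1$. Suppose $V$ violates the inequality. We may discard its members with $a_u=0$. Each remaining member is spurious. It has $k$ spurious parents if it involves exactly one factor outside $J$, and $k+1$ otherwise. Let $T$ be the set of spurious members of $\partial V$, and let $s=|T|\ge1$.

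Choose members of $V$ one at a time, each having a parent in $T$ not yet covered, until $T$ is covered. Call the chosen set $V_0$. Then $s/d\le|V_0|\le s$, and $V_0$ determines $T$. Call a chosen effect a root if none of its spurious parents was covered earlier. Every other chosen effect shares a parent with an earlier one. So $V_0$ splits into connected sets, one for each root, in the graph on $\mathcal L_{k+1}$ that joins effects with a common parent. This graph has degree at most $dq$.

In a graph of maximum degree $D$, at most $(eD)^{l-1}$ connected sets of size $l$ contain a given vertex [Borgs et al. (2013)]. A root with $k+1$ spurious parents can be chosen in at most $q^{k+1}$ ways, and a root with $k$ in at most $q|J|^k$ ways. Each chosen effect that is not a root covers at least one new member of $T$. The sizes of the connected sets and the types of their roots can be chosen in at most $C^s$ ways. Hence, uniformly in $s$, there are at most $q^{(1+o(1))s}$ possible sets $V_0$.

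Given $V_0$, let $W$ be the set of spurious effects of order $k+1$ whose spurious parents all lie in $T$. Then $V_0\subset V\subset W$ and $|W|\le|\nabla T|+s|J|$. By (A.2),
$$
A(t)|W|\le Cs\,\alpha_0^{1/d}\log q+o(s).
$$
A violation requires $a_u>0$ on $V_0$ and $a(W)>b(T)$. By independence and (A.1), this has probability at most
$$
\Big(\frac{\bar F(t)}{1-2\kappa}\Big)^{|V_0|}\exp\Big\{\frac{\kappa A(t)|W|}{1-2\kappa}\Big\}\Big(\frac{e^{-\kappa t}}{\sqrt{1-2\kappa}}\Big)^{s}.
$$
Take $2\kappa=1-1/(2d)$. Since $\bar F(t)$ and $e^{-t/2}$ are both $q^{-1+o(1)}$, the bound is at most $q^{-s\{1+1/(2d)-C\alpha_0^{1/d}-o(1)\}}$. For small $\alpha_0$, the sum over all $V_0$ is at most $\sum_{s\ge1}q^{-s/(4d)}$, which tends to zero.

(iii) It suffices to take $t=\lambda_k+\epsilon$ and, by (ii), $\alpha(\partial V)>\alpha_0$. Then $r_k(t)\to e^{-\epsilon/2}<1$ and $V\subset\nabla\partial V$, so (i) applies. ∎

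### A.3. Proof of Theorem 1

By *pruning $S_t$ at order $k$* we mean deleting its spurious effects of order above $k$, and its spurious effects of order $k$ with $w_u\le t$. The result is hereditary. The criterion of Lemma 1(a) changes by
$$
\sum_{i=k}^{d-1}\{b(S_t\cap\mathcal L_i)-a(S_t\cap\mathcal L_{i+1})\}+b(S_t\cap\mathcal L_d). \tag{A.3}
$$
If (A.3) is nonnegative, pruning deletes nothing, because $S_t$ is the smallest maximizer.

Fix $k<d$. Fix $0<\epsilon<1$ so small that $\lambda_k-\epsilon\ge\lambda_i+\epsilon$ for $k<i<d$ and large $q$. By Lemma 2(iii), with probability tending to one,
$$
\text{pruning } S_t \text{ at order } k+1 \text{ deletes nothing, for all } t\ge\lambda_k-\epsilon. \tag{A.4}
$$

For $|t-\lambda_k|\le\epsilon$, put $T=S_t\cap\mathcal L_k$, $\alpha=\alpha(T)$ and $r=r_k(t)$. We compare $S_t$ with two other models. By (A.4), pruning at order $k$ changes the criterion by at least $b(T)-a(\nabla T)$. Adding all effects of order at most $k$, and all effects of order $k+1$ with $a_u>0$, changes it by at least
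$$
a(\mathcal L_{k+1})-a(\nabla T)-t(1-\alpha)N_k-t\sum_{i<k}N_i .
$$
Neither change can be positive. Lemma 2(i) therefore gives, uniformly in $t$,
$$
r\alpha^{1+1/k}-\alpha\ge\max(0,r-1)-o_p(1). \tag{A.5}
$$
Since $\max(0,r-1)\ge\alpha(r-1)$, we get $r(\alpha-\alpha^{1+1/k})\le o_p(1)$. Thus $\min(\alpha,1-\alpha)=o_p(1)$ uniformly in $t$.

The left side of (A.5) is at most $\alpha(r-1)$. Hence $\alpha=o_p(1)$ at $t=\lambda_k+\epsilon$, and $\alpha=1-o_p(1)$ at $t=\lambda_k-\epsilon$. As a function of $t$, $\alpha$ is a nonincreasing, right-continuous step function. It must therefore jump from $1-o_p(1)$ to $o_p(1)$ at one point within $\epsilon$ of $\lambda_k$, and that point is $\hat\lambda_k$. This proves (a) and (b).

With probability tending to one, for every $t\ge\hat\lambda_k$ the set $S_t$ contains at most a fraction $\alpha_0$ of $\mathcal L_k$. By (A.2), the same is true at all higher orders. Lemma 2(ii) and (A.3) show that, with probability tending to one,
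$$
\text{pruning } S_t \text{ at order } k \text{ deletes nothing, for all } t\ge\hat\lambda_k. \tag{A.6}
$$
This proves (c). ∎

### A.4. Proof of Theorem 2

Let $J$ be the set of factors occurring in $\mathcal A$. All statements below hold with probability tending to one.

By Lemma 1(a), $f_u\ge\min_{v\in\mathcal A}w_v$ for $u\in\mathcal A$. So for $t=O(\log q)$, the set $\mathcal A$ lies in $S_t$ and contributes $|\mathcal A|-o_p(1)$ to $M(t)$.

The finitely many effects $u\subset J$ outside $\mathcal A$ have order at least two and $w_u=O_p(1)$. By (A.4) with $k=1$, no spurious effect in $S_t$ contains one of them when $t\ge\lambda_1-\epsilon$. Deleting them from $S_t$ would preserve heredity and increase the criterion, so they are not in $S_t$.

An effect with $w_u>t$ whose parents are all in $S_t$ is itself in $S_t$. Together with (A.6), this shows that for $t\ge\hat\lambda_1$, the set $S_t\setminus\mathcal A$ consists of the spurious main effects with $w_v>t$. These effects have $f_v=w_v$. For $\hat\lambda_1\le t=O(\log q)$, it follows that
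$$
M(t)=|\mathcal A|+H(t)-o_p(1),\qquad H(t)=\sum_{v\in\mathcal L_1\text{ spurious}}(1-t/w_v)_+ .
$$
For fixed $x>0$, define $t_x$ by $q\bar F(t_x)=x\log q$. Then $t_x=\lambda_1+2\log(2/x)+o(1)$. The mean of $H(t_x)$ is $(1+o(1))qA(t_x)/t_x\to x$, and its variance is $O(1/\log q)$. By monotonicity and Theorem 1(a), $M(\hat\lambda_1)\to|\mathcal A|+2$ in probability.

If $m<2$, the solution of $M(\lambda)=M$ is therefore $\lambda=t_m+o_p(1)>\hat\lambda_1$. Part (a) follows from the law of large numbers for binomial counts.

If $m>2$, then $\lambda<\hat\lambda_1$. Theorem 1(b) gives $M\ge(q/2)(1-\lambda/\hat\lambda_1)$, so $\lambda=\lambda_1+o_p(1)$. All but $o_p(q)$ main effects are selected. By (A.4), the selected spurious interactions are exactly the pairs with $w_u>\lambda$ and both parents selected. The number of pairs with $w_u>\lambda$ is
$$
(1+o_p(1))N_2\bar F(\lambda_1)=(1+o_p(1))q\log q.
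$$
By a binomial tail bound, no factor lies in more than $C\log q$ pairs with $w_u>\lambda_1-1$. Only $o_p(q\log q)$ pairs are therefore lost through a missing parent, which proves (b).

Without heredity constraints, $\hat\theta_u=(1-\lambda/w_u)_+$. The argument for (a) then applies for every $m$, with $p$ in place of $q$. ∎

## Appendix B: Proofs for Sections 4 and 5

### B.1. Preliminaries

Condition (A) implies that $w_u$ has moments of all orders. It also implies $\operatorname{Var}G(w)\le C_PE|\nabla G(w)|^2$ for every Lipschitz function $G$ of the whole vector [Ledoux (2001)].

Fix $\epsilon$ and let $\epsilon q-1\le k\le(1-\epsilon)q$. Fix an integer $K\ge20$, and put
$$
\zeta=q^{-K},\qquad h=q^{-2K-3},\qquad \tau=q^{-1/8},\qquad j_0=\lceil\epsilon q/2\rceil,\qquad j_1=q-j_0 .
$$
Positive constants $c,C$ may depend on $\epsilon$, $K$ and the distribution, and $q$ is large.

The function $R$ decreases from 1 to 0 on the interior of the convex hull of the support. Its derivative is bounded away from zero and infinity on compact subsets of that interval. For $\epsilon q/4\le j\le(1-\epsilon/4)q$ and $t\ne\lambda_j$, we thus have
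$$
\frac cq\le\lambda_{j-1}-\lambda_j\le\frac Cq,\qquad c\le\frac{\Delta_j(t)}{N_j(\lambda_j-t)}\le C, \tag{B.1}
$$
where the second statement follows by differentiating $\Delta_j$. There is also $c_0>0$, independent of $k$ and $K$, with
$$
P(w_u\le\lambda_k-2c_0)\ge c_0,\qquad P(w_u\ge\lambda_k+2c_0)\ge c_0 .
$$

**A perturbation.** An *edge* is a pair $v\subset u$ with $v\in\mathcal L_k$ and $u\in\mathcal L_{k+1}$. A hereditary set *cuts* the edge if it contains $v$ but not $u$. Let $\chi(x)=\min\{1,(x/c_0-1)_+\}$, and give the edge the weight
$$
c_{uv}=\chi(w_u-\lambda_k)\,\chi(\lambda_k-w_v).
$$
Define
$$
w^*_v=w_v+q^{-2}\sum_{u}c_{uv}\quad(v\in\mathcal L_k),\qquad
w^*_u=w_u-q^{-2}\sum_vc_{uv}\quad(u\in\mathcal L_{k+1}),
$$
and let $w^*=w$ at all other orders. For hereditary $S$,
$$
w^*(S)=w(S)+q^{-2}\sum_{\text{edges cut by }S}c_{uv}. \tag{B.2}
$$
The map $w\mapsto w^*-w$ has coordinates bounded by $1/q$. Its Lipschitz constant is $O(1/q)$, by the row and column sums of its Jacobian.

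In Sections B.2 and B.3, $y$ denotes either $w$ or $w^*$, and $f$ and $S_t$ are computed from $y$. The law of $y$ is invariant under permutations of the factors, and $f$ is a 2-Lipschitz function of $w$. Moreover, $y$ has a density, and $f_u$ is the average of $y$ over a level set of $f$. So $f_u$ has no atoms.

Let $\rho_j(t)=P(f_u>t)$ for $u\in\mathcal L_j$. This is nonincreasing in $j$ and in $t$. Call $t$ *regular* if
$$
\rho_j(t-qh)-\rho_j(t+qh)\le\zeta
$$
for every $j$ and both choices of $y$. Every interval of length $\zeta$ contains a regular point. Indeed, it contains $\lfloor q^{K+2}/2\rfloor$ nonoverlapping intervals of length $2qh$, and at most $2(q+1)q^K$ of their midpoints fail to be regular.

**Duality.** Replace each index by its complement and $y$ by $-y$. This changes $f$ to $-f$ and $k$ to $q-1-k$, and it exchanges selected and unselected effects. All the assumptions are preserved. Each statement about high orders therefore has a dual statement about low orders.

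### B.2. Expansion of the selected set

Equip each $\mathcal L_j$ with the uniform probability measure and its inner product and norm. For a function $g$ on $\mathcal L_{j+1}$, let $Dg(v)$ be the average of $g$ over the children of $v\in\mathcal L_j$.

**Lemma 3.** *Let $\epsilon q/4\le j\le(1-\epsilon/4)q$ and $t\in\mathbb R$. Let $\phi$ be a smooth function, equal to 0 on $(-\infty,t]$ and to 1 on $[t+h,\infty)$, with $0\le\phi'\le2/h$. Put $g_u=\phi(f_u)$ for $u\in\mathcal L_{j+1}$, and $\mu=Eg_u$. Then*
$$
E\|Dg-\mu\|^2\le\tau^2\rho_{j+1}(t).
$$

*Proof.* The Johnson graph on $\mathcal L_l$ joins sets that differ by exchanging one factor. Its eigenvalues are $(l-i)(q-l-i)-i$, with multiplicities $\binom qi-\binom q{i-1}$, for $0\le i\le\min(l,q-l)$ [Brouwer, Cohen and Neumaier (1989), Section 9.1]. The matrix $(j+1)(q-j)D^*D$ is the adjacency matrix for $l=j+1$ plus $(j+1)I$. So $D^*D$ has eigenvalues
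$$
\Big(1-\frac i{j+1}\Big)\Big(1-\frac i{q-j}\Big)
$$
with the same multiplicities.

Let $\nu=\min(j+1,q-j)$ and $\ell=\lceil q^{2/3}\rceil$. Let $\Pi$ project onto the eigenspaces with $i\le\nu-\ell$. The remaining eigenvalues are at most $\ell/\nu\le Cq^{-1/3}$, and
$$
\frac{\operatorname{rank}\Pi}{N_{j+1}}\le\frac{\binom q{\nu-\ell}}{\binom q{\nu-1}}\le\prod_{i=1}^{\ell-1}\Big(1-\frac i\nu\Big)\le e^{-cq^{1/3}}.
$$
If $\sum_u\psi_u^2=1$, the Poincaré inequality and the Lipschitz property of $f$ give
$$
\operatorname{Var}\Big(\sum_u\psi_ug_u\Big)\le4C_P\sum_u\psi_u^2\,E\phi'(f_u)^2\le Ch^{-2}\rho_{j+1}(t).
$$
Summing over an orthonormal basis of the range of $\Pi$ and dividing by $N_{j+1}$, we obtain
$$
E\|\Pi(g-\mu)\|^2\le Ch^{-2}e^{-cq^{1/3}}\rho_{j+1}(t).
$$
Finally, $\|Dg-\mu\|^2\le\|\Pi(g-\mu)\|^2+Cq^{-1/3}\|g-\mu\|^2$, and $E\|g-\mu\|^2\le\rho_{j+1}(t)$. ∎

By heredity, $Dg$ vanishes outside $S_t$. Lemma 3 and the Cauchy–Schwarz inequality then give
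$$
\mu=E\langle Dg,1_{S_t}\rangle\le\mu\rho_j(t)+\tau\rho_j(t).
$$
Since $\mu\ge\rho_{j+1}(t+h)$,
$$
\rho_{j+1}(t+h)\{1-\rho_j(t)\}\le\tau\rho_j(t). \tag{B.3}
$$
Iterating, we find that if $j_0\le j\le j_1+1$ and $\rho_j(t-qh)\le1/2$, then
$$
\rho_{j+i}(t)\le(2\tau)^i\rho_j(t-qh),\qquad 0\le i\le\epsilon q/5. \tag{B.4}
$$
At still higher orders the probability is at most $e^{-cq\log q}$, by monotonicity.

**Lemma 4.** *Let $t$ be regular with $|t-\lambda_k|\le c_0/2$, and let $j_0\le j\le j_1$. If $\rho_{j+1}(t)\le2\sqrt\tau$, then*
$$
\rho_{j+1}(t)\le6\zeta,\qquad G:=E\sum_{u\in S_t,\,|u|>j}(y_u-t)_+\le q\zeta N_j .
$$

*Proof.* Put $x=\rho_{j+1}(t)+\zeta$ and $\gamma=1/(8K)$. By regularity, $\rho_{j+1}(t-qh)\le x$. By Hölder's inequality,
$$
E[(y_u-t)_+;u\in S_t]\le C\rho_{|u|}(t)^{1-\gamma}.
$$
We also have $N_{i+1}\le CN_i$ for $i\ge j_0$. Hence (B.4) yields
$$
G\le CN_jx^{1-\gamma}+C2^qe^{-cq\log q}\le CN_jx^{1-\gamma}. \tag{B.5}
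$$

Delete from $S_t$ all effects of order above $j$, and those of order $j$ with $y_v<t$. The result is hereditary, so optimality of $S_t$ gives
$$
E\sum_{v\in S_t\cap\mathcal L_j}(t-y_v)_+\le G .
$$
Let $\Lambda=\{v\in\mathcal L_j:w_v\le\lambda_k-2c_0\}$. On $\Lambda$ we have $t-y_v\ge c_0$. Therefore
$$
\omega:=P(v\in S_t\cap\Lambda)\le Cx^{1-\gamma}=o(1).
$$

Take $g$ and $\mu$ as in Lemma 3. Except with probability $e^{-cq}$, at least a fraction $c_0/2$ of the parents of a given $u\in\mathcal L_{j+1}$ lie in $\Lambda$. Since $Dg$ vanishes outside $S_t$,
$$
\frac{c_0}2(\mu-e^{-cq})\le E\langle Dg,1_\Lambda\rangle=E\langle Dg,1_{S_t\cap\Lambda}\rangle\le\mu\omega+\tau\sqrt{x\omega}.
$$
Regularity gives $\mu\ge x-2\zeta$, and so
$$
x\le3\zeta+C\tau x^{1-\gamma/2}.
$$
Either $x\le6\zeta$ or $x\le(2C\tau)^{2/\gamma}=O(\zeta^2)$. In both cases $x\le6\zeta$. Substituting this in (B.5) gives $G\le Cq^{1/8}\zeta N_j$. ∎

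### B.3. Location of the avalanche

Let $\Psi(t)$ be the maximum of $\sum_{u\in S}(y_u-t)$ over hereditary $S$. Let
$$
\Psi_j(t)=\sum_{|u|<j}(y_u-t)+\sum_{|u|=j}(y_u-t)_+
$$
be the value of the model considered in Section 2.2. Suppose $|t-\lambda_k|\le c_0/2$. Then $w^*_u-t$ and $w_u-t$ have the same sign, and this model cuts no edge of positive weight. By (B.2), $\Psi_j(t)$ is the same for both choices of $y$. In particular,
$$
E\Psi_{j+1}(t)-E\Psi_j(t)=\Delta_j(t).
$$
Choose regular points $t_-<\lambda_k<t_+$ with $q^2\zeta\le|t_\pm-\lambda_k|\le2q^2\zeta$.

**Lemma 5.** *For both choices of $y$,*
$$
\rho_{k+1}(t_+)\le6\zeta,\qquad 1-\rho_k(t_-)\le6\zeta,\qquad E\Psi(t_-)\le E\Psi_{k+1}(t_-)+2q\zeta N_{k+1}.
$$

*Proof.* Let $t$ be $t_+$ or $t_-$. Let $j$ be the smallest index in $[j_0,j_1]$ with $1-\rho_j(t)>\sqrt\tau$, or $j_1$ if there is none. We have
$$
\Psi(t)-\Psi_j(t)\le\sum_{u\in S_t,\,|u|>j}(y_u-t)_++\sum_{u\notin S_t,\,|u|<j}(t-y_u)_+ . \tag{B.6}
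$$
If $j<j_1$, then (B.3) and regularity give $\rho_{j+1}(t)\le2\sqrt\tau$. By Lemma 4, $\rho_{j+1}(t)\le6\zeta$, and the first sum has mean at most $q\zeta N_j$. If $j>j_0$, the dual of Lemma 4 applies. It shows that $1-\rho_{j-1}(t)\le6\zeta$, and that the second sum has mean at most $q\zeta N_j$.

Suppose $j=j_0$. The second sum has at most $qN_{j_0}$ terms, so (B.6) has mean at most $CqN_{j_0}$. On the other hand, (B.1) gives
$$
E\Psi(t)-E\Psi_{j_0}(t)\ge\sum_{i=j_0}^{k-1}\Delta_i(t)\ge cN_k/q .
$$
This is impossible, because $N_k\ge e^{cq}N_{j_0}$. The dual argument excludes $j=j_1$.

Thus $E\Psi(t)\le E\Psi_j(t)+2q\zeta N_j$. Since $\Psi\ge\Psi_{j\pm1}$, both $\Delta_j(t)$ and $-\Delta_{j-1}(t)$ are at most $2q\zeta N_j$. By (B.1),
$$
\lambda_j-Cq\zeta\le t\le\lambda_{j-1}+Cq\zeta .
$$
This forces $j=k$ when $t=t_+$, and $j=k+1$ when $t=t_-$. ∎

### B.4. Proof of Theorem 3

From now on $f$, $S_t$ and $\Psi$ refer to $w$, and $\Psi^*$ refers to $w^*$. Call $v\in\mathcal L_k$ *marked* if $w_v\le\lambda_k-2c_0$. Call $u\in\mathcal L_{k+1}$ marked if $w_u\ge\lambda_k+2c_0$. The marks are independent, and each has probability at least $c_0$. An edge or a path is marked if all its vertices are.

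We first construct a permutation invariant $\hat\lambda_k$, not depending on $K$, such that for $u\in\mathcal L_k\cup\mathcal L_{k+1}$,
$$
P(|\hat\lambda_k-\lambda_k|>2q^2\zeta)+P(u\text{ is marked and }f_u\ne\hat\lambda_k)\le Cq^9\sqrt\zeta. \tag{B.7}
$$
By duality we may assume $k\le(q-1)/2$.

*Step 1: few marked edges are cut.* Let $\Gamma$ be the largest number of marked edges cut by $S_t$ for $t\in[t_-,t_+]$. Marked edges have weight one, and $\Psi$ and $\Psi^*$ are nonincreasing. So (B.2) gives
$$
q^{-2}\Gamma\le\Psi^*(t_-)-\Psi(t_+)\le\Psi^*(t_-)-\Psi_{k+1}(t_+).
$$
Also $\Psi_{k+1}(t_-)-\Psi_{k+1}(t_+)\le(t_+-t_-)qN_{k+1}$. Lemma 5, applied to $w^*$, now yields $E\Gamma\le Cq^5\zeta N_k$.

*Step 2: nearby marked effects are connected.* Distances in $\mathcal L_k$ are taken in the Johnson graph. Let $v,v'$ be at distance at most 3, and let $i$ be a factor outside $v\cup v'$. Starting from $v$, add $i$. Then alternately delete a factor of $v\setminus v'$ and add one of $v'\setminus v$. Finally delete $i$. This is a path of at most 8 edges from $v$ to $v'$. Different choices of $i$ give paths with disjoint interiors. Except with probability $e^{-cq}$, one of these interiors is marked.

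Call $v\in\mathcal L_k$ *faulty* in either of two cases: it has no marked neighbor, or it is marked and some marked $v'$ within distance 3 is not joined to it by a marked path of at most 8 edges. A given $v$ is faulty with probability at most $e^{-cq}$. Let $Z$ be $\Gamma$ plus the number of faulty effects. Then $EZ\le Cq^5\zeta N_k$.

*Step 3: the marked effects lie almost all on one side.* We use the method of canonical paths [Diaconis and Stroock (1991)]. Fix $w$ and $t\in[t_-,t_+]$. Call $v\in\mathcal L_k$ *bad* if it is within distance 5 of a faulty effect, or of the lower end of a marked edge cut by $S_t$. At most $q^{10}Z$ effects are bad.

Suppose $v_0,\ldots,v_l$ is a path in the Johnson graph with marked ends and no bad vertex. Replace each interior vertex by a marked neighbor. Consecutive vertices are then within distance 3. They are joined by marked paths of at most 8 edges, and none of these edges is cut. Hence $v_0$ and $v_l$ are both in $S_t$ or both outside it.

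Now choose the two ends independently and uniformly from $\mathcal L_k$, and choose a shortest path between them uniformly. It has at most $q$ vertices. Given its length, each vertex is uniform, by symmetry. Let $x_t$ and $x_t'$ be the fractions of $\mathcal L_k$ that are marked and lie inside and outside $S_t$, respectively. We have shown that $x_tx'_t\le q^{11}Z/N_k$. Therefore
$$
\sup_{t_-\le t\le t_+}\min(x_t,x_t')\le\eta:=(q^{11}Z/N_k)^{1/2},\qquad E\eta\le Cq^8\sqrt\zeta. \tag{B.8}
$$

*Step 4: a single entry point.* Let $\hat\lambda_k$ be the lower median of $f_v$ over the marked $v\in\mathcal L_k$, or zero if there are none. By Lemma 1(b), a marked $v$ can have $f_v>t_+$ only if one of its children does. Lemma 5 therefore gives
$$
P\{v\text{ is marked and }f_v\notin(t_-,t_+]\}\le Cq\zeta .
$$
At least $c_0N_k/2$ members of $\mathcal L_k$ are marked, except with probability $e^{-cq}$. By Markov's inequality, $\hat\lambda_k\in(t_-,t_+]$ except with probability $Cq\zeta$.

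On this event, apply (B.8) at $t=\hat\lambda_k$ and at $t$ just below $\hat\lambda_k$. It shows that at most $2\eta N_k$ marked members of $\mathcal L_k$ have $f_v\ne\hat\lambda_k$. By symmetry,
$$
P(v\text{ is marked and }f_v\ne\hat\lambda_k)\le Cq^8\sqrt\zeta .
$$

Next, suppose a marked $u\in\mathcal L_{k+1}$ has $f_u\neq\hat\lambda_k$. Then it has no marked parent, or a marked parent with $f_v\ne\hat\lambda_k$, or a marked parent with $f_v=\hat\lambda_k>f_u$. The first two cases have probability at most $e^{-cq}+Cq^9\sqrt\zeta$. When $\hat\lambda_k\in(t_-,t_+]$, the third occurs for at most $\Gamma$ effects $u$. This proves (B.7).

*Step 5: conclusion.* Since $K$ is arbitrary, the bounds in (B.7) are smaller than any fixed power of $1/q$. Fix $u\in\mathcal L_k$ with $\epsilon q\le k\le(1-\epsilon)q$. For every $C$, the following hold with probability $1-O(q^{-C})$:

- $u$ has a marked child;
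- every child of $u$ has a marked parent;
- every marked effect within two edges of $u$ has entry point $\hat\lambda_k$.

Then the largest value of $f$ on the children of $u$ is exactly $\hat\lambda_k$. The dual argument, applied to orders $k-1$ and $k$, shows that the smallest value of $f$ on its parents is $\hat\lambda_{k-1}$. Lemma 1(b) gives (4.1). ∎

### B.5. Proof of Theorem 4

Since $0<R(\lambda)<1$, we may take $\epsilon$ so small that $2\epsilon<R(\lambda)<1-2\epsilon$. Put $k=\lceil(R(\lambda)+\epsilon/2)q\rceil$. By (2.3), $\lambda_k\le\lambda-c$. Lemma 5 gives
$$
\rho_{k+1}(\lambda-qh)\le\rho_{k+1}(t_+)\le6\zeta .
$$
By (B.4), $\rho_j(\lambda)\le e^{-cq\log q}$ for all $j\ge(R(\lambda)+\epsilon)q$. A union bound over at most $2^q$ effects shows that, with probability tending to one, none of these is selected. The statement about low orders is dual. ∎

### B.6. Proof of Theorem 5

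Let the $w_u$ be standard normal, indexed by all subsets, so that $\delta(\mathcal M_q)=\sum_uEf_u^2$. Since $|f_u|\le\max_v|w_v|$, we have $Ef_u^4=O(q^2)$. Orders outside $[q/4,3q/4]$ therefore contribute $O(2^qe^{-cq})$.

For $k$ in this range, put $s=(q-2k)/q$. Since $B(t)-A(t)=t$, equation (2.3) gives
$$
\lambda_k=\frac{q-2k-1}{q+1}\,E|w_u-\lambda_k| .
$$
These $\lambda_k$ are bounded, and $E|w_u-t|=\sqrt{2/\pi}+O(t^2)$. Hence both $\lambda_k$ and $\lambda_{k-1}$ equal $\sqrt{2/\pi}\,s+O(q^{-1}+|s|^3)$.

Apply Theorem 3 with $C=10$, and use the Cauchy–Schwarz inequality on the exceptional event. For $u\in\mathcal L_k$, this gives
$$
Ef_u^2=\frac2\pi s^2+O\big(|s|/q+q^{-2}+s^4\big).
$$
Under the binomial weights $2^{-q}N_k$, the mean of $s^2$ is $1/q$ and the mean of $s^4$ is $O(q^{-2})$. Thus $2^{-q}\delta(\mathcal M_q)=2/(\pi q)+O(q^{-3/2})$. ∎
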